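# Weighting Is Not Enough: The Limits of Value Function Factorisation under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted QMIX rests on the idea that a restricted class of joint action value functions can still yield an optimal policy, provided that the projection into the class is suitably weighted. Its analysis assumes that every agent sees the state. We analyse the same idealised projection under partial observability and show that the idea fails there. For $n$ agents with $m$ actions each, we construct a single one-step task with optimal value $1-\delta$ in which QMIX earns at most $\delta=O(m^{-1/3}n^{-1/2})$ under every value-based weighting. The obstruction is not specific to monotonicity. Any greedily decentralisable class that allows linear mixing and clipping needs VC dimension $\Omega(m^n)$ to guarantee regret $1/50$, whatever pointwise loss it is trained with. On the same payoffs with full observability, dimension $n+1$ suffices. Finally, we characterise exact optimality. The class must be complete, and the loss must be exactly linear on overestimates and at least as large on underestimates. With such a class and loss, an on-policy projection of $Q^*$ recovers an optimal decentralised policy in every Dec-POMDP.

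## 1 Introduction

In cooperative multi-agent reinforcement learning, a team is often trained centrally and then deployed with each agent acting on its own observations. Value function factorisation is the standard value-based way to do this. Each agent learns a utility over its own actions, a mixer combines the utilities into a joint value $Q_{tot}$, and $Q_{tot}$ is fitted to targets by regression. QMIX (Rashid et al., 2018) uses a monotonic mixer, which cannot represent every target.

There are two responses to this restriction. One is to enlarge the function class, as in QPLEX (Wang et al., 2021a). The other, introduced with Weighted QMIX (Rashid et al., 2020), is to keep the class and reweight the regression. The second is attractive because the monotonic class already contains a value function for every deterministic decentralised policy. A good weighting would only have to pick the right one, and the mixer would never need to represent an exponentially large table.

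The analysis supporting this approach is fully observable, so each state is projected separately. Under partial observability, one utility serves all the states that an agent cannot tell apart. The projection must then trade these states off against each other. It does so by regression error, whereas the optimal policy does so by expected return. We ask whether any weighting can make the two agree.

We first show that for QMIX the disagreement can be almost total. One task defeats all value-based weightings at once, even with exact targets, full exploration and exact optimisation (Theorem 1).

We then show that no moderate enlargement of the class helps. To keep the regret below a fixed constant, the mixer must have a constant fraction of the capacity of the full joint action table (Theorem 2). This holds although we only ask for a good policy and make no demand on the accuracy of the values.

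Finally, we determine the losses for which some factorisation is exactly optimal, and show that such a factorisation must be complete (Theorem 3). The absolute error qualifies, and no bounded weighting of the squared error does. This gives a projection that is optimal in every Dec-POMDP (Corollary 1). Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Background

A Dec-POMDP has finitely many states $s$ and $n\ge2$ agents, each with actions $U=\{1,\dots,m\}$, where $m\ge2$. A joint action $\mathbf u\in\mathbf U=U^n$ produces a shared reward and a transition. Agent $a$ receives private observations and acts on its action-observation history $\tau_a$. The value $J(\pi)$ of a decentralised policy $\pi=(\pi_1,\dots,\pi_n)$ is its expected return with discount $\gamma<1$. Some deterministic decentralised policy is optimal. We write
$$N=m^n,\qquad M=m^{n-1}.$$

Let $Q^*(s,\mathbf u)$ be the optimal action value function of the underlying fully observable problem, scaled to lie in $[0,1]$, and let $V^*(s)=\max_{\mathbf u}Q^*(s,\mathbf u)$.

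A *table* is a function $Q:\mathbf U\to[0,1]$. A *game* is a Dec-POMDP that ends after one step: a state $s\sim p$ is drawn, agent $a$ observes $z_a(s)$, and the team receives $Q_s(\mathbf u)=Q^*(s,\mathbf u)$. A game is *blind* if the observations are constant, and *binary* if all payoffs are $0$ or $1$.

### 2.1 Weighted QMIX

QMIX sets $Q_{tot}=f_s(\theta_1(u_1),\dots,\theta_n(u_n))$. Here $\theta_a\in\mathbb R^U$ is agent $a$'s utility at its current history, and the mixer $f_s$ is nondecreasing in each input. Idealised Weighted QMIX fits a target $Q$ by minimising
$$\sum_{\mathbf u}w(s,\mathbf u)\big(Q_{tot}(s,\mathbf u)-Q(s,\mathbf u)\big)^2 .$$
The Idealised Central Weighting gives weight $1$ to the maximisers of $Q(s,\cdot)$. The Optimistic Weighting gives weight $1$ to underestimated joint actions. Both give weight $\alpha\in(0,1]$ to the remaining joint actions.

## 3 Decentralised Projection Operator

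We keep the idealisation of Rashid et al. (2020): utilities are tabular, the mixer is chosen freely in each state, all joint actions are visited, and optimisation is exact. We add partial observability, and we let the function class and the loss vary.

**Function classes.** Let $\theta=(\theta_1,\dots,\theta_n)$, where each $\theta_a$ has distinct entries, and let $\hat{\mathbf u}(\theta)$ be the greedy joint action. A *factorisation* $\mathcal Q$ assigns to each $\theta$ the set $\mathcal Q_\theta\subseteq\mathbb R^{\mathbf U}$ of functions that the mixer can produce from $\theta$. We require three properties.

- **(F1) Greedy consistency.** Every $q\in\mathcal Q_\theta$ attains its maximum at $\hat{\mathbf u}(\theta)$.
- **(F2) Linear mixing.** $\mathcal Q_\theta$ contains $c+\sum_a\lambda_a\theta_a(u_a)$ for all $c\in\mathbb R$ and $\lambda_a\ge0$.
- **(F3) Clipping.** If $q\in\mathcal Q_\theta$ and $c\in\mathbb R$, then $\min(q,c)$ and $\max(q,c)$ belong to $\mathcal Q_\theta$.

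Property (F1) is the individual-global-max (IGM) principle of Son et al. (2019), with ties allowed. The smallest factorisation consists of the clipped linear mixers. The largest, $\mathcal Q^{igm}$, contains everything allowed by (F1) and is the idealisation of QPLEX.

The monotonic class $\mathcal Q^{mix}$ lies between them. It consists of the functions that do not decrease when an agent switches to an action of higher utility. Excluding tied utilities loses nothing for this class, since a monotonic function stays monotonic however the ties are broken.

The *dimension* $\dim\mathcal Q$ is the maximum over $\theta$ of the VC dimension of the sets $\{\mathbf u:q(\mathbf u)>c\}$, for $q\in\mathcal Q_\theta$ and $c\in\mathbb R$. Clipping adds no such sets other than $\emptyset$ and $\mathbf U$. Clipped linear mixers have dimension at most $n+1$, and every factorisation has dimension at most $N$.

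**Losses.** A *loss* is a function $\ell(q,y)\ge0$ of a prediction $q$ and a target $y$. We require that it is continuous in $q$, vanishes exactly at $q=y$, and does not decrease as $q$ moves away from $y$. Examples are the squared, Huber and quantile losses, and the Optimistic Weighting. More generally, take any positive, locally bounded, measurable weight $w(q,y)$ that is held fixed during differentiation. The weighted update is then the gradient of the loss $\int_y^q2w(t,y)(t-y)\,dt$.

A *value-based weighting* may also choose the loss in each state as an arbitrary function of the multiset of entries of $Q_s$. This includes the Idealised Central Weighting, and weightings by the rank, advantage or softmax of the target.

**Projection.** Define
$$D(\theta,Q)=\inf_{q\in\mathcal Q_\theta}\ \sum_{\mathbf u}\ell\big(q(\mathbf u),Q(\mathbf u)\big).$$
In a game, the projection chooses one utility for each observation of each agent so as to minimise
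$$\sum_s p(s)\,D\big(\theta(s),Q_s\big),\tag{1}$$
where $\theta(s)$ collects the utilities at the observations $z_a(s)$.

A policy is *selected* if restricting to utilities that are greedy for it does not increase the infimum of (1). The *regret* is the optimal decentralised value minus the value of the best selected policy. Ties are thus resolved in the method's favour, and the comparison is with policies that use the same observations.

### 3.1 Properties of the Projection

**With full observability, weighting can replace capacity.** Consider a fully observable binary game and any factorisation. Give squared errors weight $1$ on overestimates and weight $\alpha\le N^{-2}$ on underestimates. Suppose a state has $k\ge1$ rewarding joint actions.

If the greedy action is rewarding, its indicator can be represented (Proposition 1) and costs $\alpha(k-1)$. Otherwise (F1) forces a cost of at least
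$$\min_c\{c^2+\alpha k(1-c)^2\}=\frac{\alpha k}{1+\alpha k}>\alpha(k-1).$$
So the regret is zero, even in dimension $n+1$.

**With partial observability, capacity does not repair the squared error.** Consider the blind game in Table 1, with any factorisation and either weighting from Section 2.1.

$$\begin{array}{|c|c|}\hline 0&0\\\hline 2/5&0\\\hline\end{array}\qquad\qquad\begin{array}{|c|c|}\hline 1&0\\\hline 0&0\\\hline\end{array}$$

*Table 1: Two indistinguishable states, with probabilities $6/7$ (Left) and $1/7$ (Right).*

Utilities that are greedy for $(1,1)$ fit the right state exactly. They can fit the left state by giving its first column a common value, at a total cost of $\frac{24}{175}\cdot\frac{\alpha}{1+\alpha}$. Any other greedy action costs at least $\frac{25}{175}\cdot\frac{\alpha}{1+\alpha}$ in the right state alone. The projection therefore earns $1/7$, while $(2,1)$ earns $12/35$. The regret is $1/5$ for every $\alpha$, even for $\mathcal Q^{igm}$.

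The second failure comes from squaring payoffs of different sizes, so one might hope to remove it by changing the loss. The next section uses only binary payoffs, and shows that the problem remains.

## 4 Limits of Weighting

### 4.1 Monotonic Factorisation

**Theorem 1.** *There is a universal constant $C$ such that the following holds for all $n,m\ge2$, with $\delta=Cm^{-1/3}n^{-1/2}$. There is a blind binary game with optimal value at least $1-\delta$ in which, for every value-based weighting, every policy selected by the projection into $\mathcal Q^{mix}$ has value at most $\delta$.*

The game is fixed before the weighting, so tuning the weighting to the task does not help. The regret tends to $1$ as either $n$ or $m$ grows.

In the construction, one joint action $\mathbf u^*$ is rewarded in all but one rare state, together with a random set of other joint actions. A monotonic function fits these random sets about equally badly whichever action is greedy. The rare state is monotonic, and conflicts with $\mathbf u^*$ in many entries. It therefore dominates the regression while contributing almost nothing to the return.

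### 4.2 General Factorisations

**Theorem 2.** *Fix any factorisation $\mathcal Q$ and any loss.*

1. *If the regret is at most $1/10$ in every blind binary game, then $\dim\mathcal Q\ge m^{n-1}/400$.*
2. *If the regret is at most $1/50$ in every blind binary game, then $\dim\mathcal Q\ge m^{n}/400$.*

The theorem covers both weightings of Section 2.1, since they give the same $D$ on binary tables. Its second part is tight up to the constant, by Theorem 3 below.

A ReLU network with $P$ weights and $L$ layers has VC dimension $O(PL\log P)$ (Bartlett et al., 2019). Such a mixer therefore needs exponentially many weights in $n$, whether or not it is monotonic or receives the joint action as input. The proof shows that small regret forces the mixer to memorise random labels on a large set of joint actions.

Neither theorem depends on the mixer seeing more than the team does. We can add an agent that observes the state and has a single action. This leaves (1) unchanged and makes the state a function of the joint observation.

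## 5 Optimal Projection Operator

### 5.1 Losses

Call a factorisation *complete* if it approximates $\mathcal Q^{igm}$ in the following sense. For every joint action $\mathbf x$, finite set of tables maximised at $\mathbf x$, and $\eta>0$, there is a $\theta$ with $\hat{\mathbf u}(\theta)=\mathbf x$ such that $\mathcal Q_\theta$ approximates each of these tables uniformly to within $\eta$.

**Theorem 3.** *Let $\ell$ be a loss. Some factorisation has zero regret with $\ell$ in every game if and only if there is a $\kappa>0$ such that, for all $q,y\in[0,1]$,*
$$\ell(q,y)=\kappa(q-y)\ \text{ if }q\ge y,\qquad\quad \ell(q,y)\ge\kappa(y-q)\ \text{ if }q\le y.\tag{2}$$
*Every such factorisation is complete. If (2) holds, then $\mathcal Q^{igm}$ is such a factorisation, and it satisfies*
$$D(\theta,Q)=\kappa\big(\max Q-Q(\hat{\mathbf u}(\theta))\big).\tag{3}$$

In terms of weighted squared errors, overestimates must have weight exactly $\kappa/|q-y|$, and underestimates must have at least this weight. The asymmetry of the Optimistic Weighting thus has the permitted direction, but no bounded weighting satisfies (2).

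### 5.2 Dec-POMDPs

Identity (3) makes the regression error proportional to lost value, so it can be summed along trajectories.

**Corollary 1.** *Use $\mathcal Q^{igm}$ and a loss satisfying (2). In any Dec-POMDP, let $\pi$ be the greedy policy of history-dependent utilities $\theta(\boldsymbol\tau)=(\theta_a(\tau_a))_a$. Then*
$$\mathbb E_\pi\sum_{t\ge0}\gamma^tD\big(\theta(\boldsymbol\tau_t),Q^*(s_t,\cdot)\big)=\kappa\big(\mathbb E\,V^*(s_0)-J(\pi)\big).\tag{4}$$
*Hence utilities minimise the left side if and only if their greedy policy is an optimal decentralised policy.*

The target is the fully observable $Q^*$, but the minimiser accounts for signalling and information gathering. These enter through the distribution of histories, which varies with $\pi$ during the minimisation. In a game the left side of (4) is exactly (1), so our lower bounds also apply to this objective.

### 5.3 Limitations

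All results concern global minimisers. Corollary 1 makes no claim about gradient descent or efficient computation. Finite-horizon Dec-POMDP planning is NEXP-complete (Bernstein et al., 2002).

The lower bounds do not cover weightings that use the positions of entries in the table, or objectives that single out the current greedy action. The latter include QTRAN and the deep version of CW-QMIX.

Some assumption on the class is also needed. If $\mathcal Q_\theta$ contained only the indicator of $\hat{\mathbf u}(\theta)$, the squared error would be a constant minus $2Q(\hat{\mathbf u}(\theta))$, and the projection would be direct policy search.

## 6 Conclusions and Future Work

Under partial observability, reweighting a regression cannot substitute for an expressive mixer. Monotonic factorisation can lose almost the whole return under every value-based weighting. Small constant regret requires dimension $\Theta(m^n)$, and exact optimality requires a complete class and a loss of the form (2).

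Two questions remain open. The first is whether dimension $o(m^n)$ always forces worst-case regret tending to $1$, as monotonicity does. The second is what weightings that use the current greedy action can guarantee. In practice, a loss satisfying (2) should be applied to an unrestricted critic such as the $\hat Q^*$ of Weighted QMIX, because on sampled returns it does not estimate the mean.

## Appendix A: Related Work

The view of factorisation as a weighted projection is due to Rashid et al. (2020). Mahajan et al. (2019) give tasks on which unweighted QMIX is suboptimal, and Wang et al. (2021b) study fitted iteration with linear and IGM classes. Wan et al. (2022) and Huang et al. (2024) reshape targets or weights to recover the best joint action of a given table. Tao et al. (2026) exhibit a matrix game whose optimum is unstable under central weighting for every $\alpha$. These works analyse particular methods, whereas our lower bounds range over all losses and all factorisations in the sense of Section 3.

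**Relationship to work on partial observability.** Hong et al. (2022) show that local utilities cannot in general reproduce the action that is best given the state. That loss is shared by all decentralised policies, and it does not count towards our regret. Baisero et al. (2025) point out that the theory of Weighted QMIX is confined to full observability, and they give simple parametrisations of the full IGM class. Theorem 3 shows that completeness is necessary, and Table 1 shows that it is not sufficient with the squared error.

**Relationship to calibration.** Zero regret is a form of calibration of a surrogate loss (Bartlett et al., 2006). Nguyen et al. (2009) study calibration in decentralised detection. Ramaswamy and Agarwal (2016) bound the dimension of the prediction space of convex surrogates. Our surrogate $D$ need not be convex, and Theorem 2 bounds the capacity of the mixer, which is minimised out.

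**Ideas used in the proofs.** The balanced mixtures in the proof of Theorem 3 resemble cancellation arguments in social choice (Young, 1974). Identity (3) is an instance of the link between $\ell_1$ inverse optimisation and optimality gaps (Ahuja and Orlin, 2001). Corollary 1 uses the performance difference identity (Kakade and Langford, 2002).

## Appendix B: Proof of Theorems

Clipping to $[0,1]$ never increases a loss, so by (F3) we only consider fitted functions with values in $[0,1]$. We identify a set $S\subseteq\mathbf U$ with its indicator table. Write
$$\ell_0=\ell(\cdot,0),\qquad \ell_1=\ell(\cdot,1),\qquad \Phi_k=\min_{c\in[0,1]}\{\ell_0(c)+k\,\ell_1(c)\}.$$
On $[0,1]$, the function $\ell_0$ is nondecreasing and $\ell_1$ is nonincreasing. The sequence $\Phi_k$ is nondecreasing, and $\Phi_1>0$. Rescaling the loss does not affect selection, so we assume $\Phi_1=1$.

**Proposition 1.** *Let $\mathbf x=\hat{\mathbf u}(\theta)$, and let $\mathbf x'$ be obtained by switching agent 1 to its second best action. Let $A$ be $\{\mathbf x\}$, or $\{\mathbf x,\mathbf x'\}$, or the set of joint actions in which a given agent plays one of its $j$ best actions. For all $c\le c'$, the class $\mathcal Q_\theta$ contains the function equal to $c'$ on $A$ and $c$ elsewhere.*

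*Proof.* In each case some linear mixer is strictly larger on $A$ than off $A$. For $\{\mathbf x\}$, take all $\lambda_a=1$. For $\{\mathbf x,\mathbf x'\}$, take $\lambda_1=1$ and the other weights large. In the last case, weight only the given agent. Now scale, shift and clip. ∎

**Proposition 2.** *For every $\theta$ and $S\subseteq\mathbf U$:*

*(a) $D(\theta,S)\le N$.*

*(b) If $\hat{\mathbf u}(\theta)\notin S$, then $D(\theta,S)\ge\Phi_{|S|}$.*

*(c) If $\mathbf u\in S$, then $D(\theta,S\setminus\{\mathbf u\})\le D(\theta,S)+\Phi_{|S|}$.*

*Proof.* For (a), fit the constant that attains $\Phi_1$.

For (b), let $c$ be the fitted value at $\hat{\mathbf u}(\theta)$. That entry costs $\ell_0(c)$, and by (F1) each entry of $S$ costs at least $\ell_1(c)$.

For (c), replace a fit $q$ of $S$ by $\min(q,c)$, where $c$ attains $\Phi_{|S|}$. Entries outside $S$ cost no more than before. Each entry of $S\setminus\{\mathbf u\}$ costs at most $\ell_1(c)$ more, and $\mathbf u$ now costs at most $\ell_0(c)$. ∎

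**Proposition 3.** *Let $S$ be a uniformly random subset of a set $H\subseteq\mathbf U$ of size $K$. If $d=\dim\mathcal Q\le K$, then for every $\theta$,*
$$\frac{\mathbb E\,D(\theta,S)}{K}\ \ge\ \frac12-\sqrt{\frac{d}{2K}\ln\frac{eK}{d}}.$$

*Proof.* The constant functions give $d\ge1$. Let $\mathcal A$ consist of the sets $H\cap\{q>c\}$ with $q\in\mathcal Q_\theta$ and $c\in\mathbb R$. By the lemma of Sauer (1972), $|\mathcal A|\le(eK/d)^d$.

Given a fit $q$, draw $t$ uniformly from $[0,1]$ and put $A_t=\{\mathbf u\in H:\ell_0(q(\mathbf u))>t\}$. This set belongs to $\mathcal A$, because $\ell_0$ is continuous and nondecreasing. A point of $H\setminus S$ lies in $A_t$ with probability at most $\ell_0(q(\mathbf u))$. A point of $S$ is missed with probability $(1-\ell_0(q(\mathbf u)))_+$, which is at most $\ell_1(q(\mathbf u))$ since $\Phi_1=1$. Hence
$$\min_{A\in\mathcal A}|A\triangle S|\le D(\theta,S).$$

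For fixed $A$, the variable $|A\triangle S|$ is binomial with mean $K/2$, and is sub-Gaussian with variance proxy $K/4$. The expected minimum is therefore at least $K/2-\sqrt{(K/2)\ln|\mathcal A|}$. ∎

### Proof of Theorem 1

By enlarging $C$, we may assume that $N$ exceeds any given constant and that $\delta<1$.

**The game.** Put $k=\lfloor N^{2/3}\rfloor$ and $j=\lceil k/M\rceil$. If $n\ge3$ then $j=1$, and if $n=2$ then $j\le\lceil m^{1/3}\rceil$. In both cases $j\le m/2$.

Let $L$ consist of the first $k$ joint actions in lexicographic order, so that $L\subseteq\{u_1\le j\}$. Let $\mathbf u^*=(j+1,1,\dots,1)$ and $\mathbf 1=(1,\dots,1)$.

With probability $\eta$, chosen below, the table is $L$. Otherwise it is a uniformly random $k$-set containing $\mathbf u^*$. The action $\mathbf u^*$ has value $1-\eta$, and every other joint action has value at most $\eta+k/N$. All tables have the same multiset of entries, so a value-based weighting uses the same $\ell_0$ and $\ell_1$ in every state.

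**The comparison.** Let $\theta^\circ$ rank each agent's actions in the order $1,2,\dots,m$. Say that $\mathbf u$ is *above* $\mathbf v$ if $u_a\le v_a$ for all $a$. Put $f(T)=D(\theta^\circ,T)$, and let $\varphi(\mathbf v)$ be the mean of $f(T)$ over the $k$-sets $T$ containing $\mathbf v$. The table $L$ is monotonic for $\theta^\circ$, so $\theta^\circ$ has objective $(1-\eta)\varphi(\mathbf u^*)$.

Now let $\theta$ be greedy for $\mathbf u^*$. Relabelling each agent's actions by rank shows that its mean loss on the random tables is $\varphi(\mathbf 1)$.

To bound its loss on $L$, pair each $\mathbf v\in L$ having $v_1=1$ with $\mathbf v'=(j+1,v_2,\dots,v_n)\notin L$. Monotonicity forces $q(\mathbf v')\ge q(\mathbf v)$, so each pair costs at least $1$. There are $\min(k,M)$ disjoint pairs. Thus $\mathbf u^*$ is not selected provided that
$$\varphi(\mathbf u^*)-\varphi(\mathbf 1)<\eta\min(k,M).\tag{5}$$

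**A bound valid for every loss.** Couple the two random sets by exchanging $\mathbf 1$ and $\mathbf u^*$. A set containing both is unchanged. Otherwise the two sets are
$$T=R\cup\{\mathbf u^*\},\qquad T'=R\cup\{\mathbf 1\},$$
where $R$ is a uniform $(k-1)$-subset of $V=\mathbf U\setminus\{\mathbf 1,\mathbf u^*\}$.

A product of chains can be partitioned into as many chains as there are points in its largest level $\{\sum_au_a=\text{const}\}$ (de Bruijn et al., 1951). This level has $O(N/(m\sqrt n))$ points (Mattner and Roos, 2008). So we can partition $V$ into $W=O(N/(m\sqrt n))$ chains.

Match each point of $R$ to the point immediately above it in its chain, if that point exists and is not in $R$. The matched pairs are disjoint. The number $X$ of unmatched points of $R$ satisfies
$$\mathbb E X\le \frac{W(k-1)}{N-2}+\frac{(k-1)(k-2)}{N-3}.$$

Let $q$ attain $f(T')$, and let $c$ attain $\Phi_1$. We fit $T$ by $\min(q,c)$ and compare the costs.

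- Consider a matched pair, with $\mathbf h\notin R$ above $\mathbf v\in R$. If $q(\mathbf v)\le c$, clipping cannot increase its cost. Otherwise its new cost is $1$, and its old cost was at least $\ell_0(q(\mathbf v))+\ell_1(q(\mathbf v))\ge1$.
- Each unmatched point of $R$ costs at most $\ell_1(c)\le1$ more. The remaining points of $V$ cost no more.
- The point $\mathbf 1$ costs at most $1$, and $\mathbf u^*$ costs at most $1+\ell_1(q(\mathbf u^*))$.

Let $Y$ count the points of $R$ below $\mathbf u^*$. Each costs at least $\ell_1(q(\mathbf u^*))$ under $q$, so $Y\,\ell_1(q(\mathbf u^*))\le f(T')\le N$. When $Y=0$ we use $f(T)\le N$ instead. In both cases,
$$f(T)-f(T')\le X+2+\frac{2N}{Y+1}.$$

Let $h$ be the number of points of $V$ below $\mathbf u^*$, so that $h+1=(m-j)M\ge N/2$. The identity $\binom hy/(y+1)=\binom{h+1}{y+1}/(h+1)$ and Vandermonde's identity give
$$\mathbb E\frac1{Y+1}\le\frac{\binom{N-1}{k}}{(h+1)\binom{N-2}{k-1}}=\frac{N-1}{(h+1)k}\le\frac2k.$$
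Consequently, with constants independent of the loss,
$$\varphi(\mathbf u^*)-\varphi(\mathbf 1)\le O\!\left(\frac{k}{m\sqrt n}+\frac{k^2}{N}+\frac Nk\right)=O\!\left(\frac{k}{m\sqrt n}+N^{1/3}\right).$$

Divide this by $\min(k,M)$. For $n=2$ the result is $O(m^{-1/3})$, and for $n\ge3$ it is $O(1/(m\sqrt n)+N^{-1/3})$. Since $N^{-1/3}\le m^{-1/3}2^{-(n-1)/3}$, both are $O(m^{-1/3}n^{-1/2})$, and so is $k/N$. Taking $\eta$ to be a sufficiently large universal multiple of $m^{-1/3}n^{-1/2}$ gives (5) and proves the theorem. ∎

### Limits of utilities

For a general factorisation, the infimum over $\theta$ need not be attained. Record each $\theta$ by its rankings of the actions and its values $(D(\theta,Q))_Q$. Let $\Omega$ be the closure of these records in the product topology. Each coordinate is bounded, because constants can be fitted, so $\Omega$ is compact.

We continue to write $\theta$, $\hat{\mathbf u}(\theta)$ and $D(\theta,Q)$ for elements of $\Omega$. All the bounds on $D$ given by Propositions 1–3 pass to $\Omega$. In a blind game, a joint action is selected exactly when it is greedy for some minimiser in $\Omega$. We will specify blind games by unnormalised weights on tables.

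### Proof of Theorem 2

Suppose that the regret is at most $\varepsilon\in\{1/10,1/50\}$ in every blind binary game. Then an action whose value exceeds all others by more than $\varepsilon$ must be selected.

**Step 1: bounding $\Phi_M$.** Take any $\theta$, with $\mathbf x$ and $\mathbf x'$ as in Proposition 1. Give weight $1$ to the table $\{\mathbf x'\}$, and weight $\beta<(1-\varepsilon)/(1+\varepsilon)$ to the table $\{u_1=x_1\}$. The action $\mathbf x'$ leads by $(1-\beta)/(1+\beta)>\varepsilon$, so it is selected.

Utilities greedy for $\mathbf x'$ pay at least $\beta\Phi_M$, by Proposition 2(b). The utilities $\theta$ fit the second table exactly. They pay at most $1$ on the first, by giving $\mathbf x$ and $\mathbf x'$ a common value. Hence $\beta\Phi_M\le1$, and
$$\Phi_M\le\frac{1+\varepsilon}{1-\varepsilon}.\tag{6}$$

**Step 2: random deletions are cheap to fit.** Fix $1\le k\le m$. Let $H=\{u_1\le k\}$ and $K=|H|=kM$. Form $S_\rho$ by deleting each point of $H$ independently with probability $\rho$. Define
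$$F_\theta(\rho)=\mathbb E\,D(\theta,S_\rho),\qquad G(\rho)=\min_{\theta\in\Omega}F_\theta(\rho),$$
and, for $\mathbf u\in H$,
$$I_{\mathbf u}(\theta)=\mathbb E\big[D(\theta,S_\rho\setminus\{\mathbf u\})-D(\theta,S_\rho\cup\{\mathbf u\})\big].$$
Proposition 1 gives $G(0)=0$, and Proposition 2(c) gives $I_{\mathbf u}(\theta)\le\Phi_K$. The expected loss is affine in each point's deletion probability, so
$$F_\theta'(\rho)=\sum_{\mathbf u\in H}I_{\mathbf u}(\theta),\qquad \mathbb E\,D(\theta,S_\rho\cup\{\mathbf u\})=F_\theta(\rho)-\rho I_{\mathbf u}(\theta).\tag{7}$$
The first identity is the Margulis–Russo formula.

Fix $\rho\in(0,1/2]$. Let $\theta$ attain $G(\rho)$, and put $\mathbf x=\hat{\mathbf u}(\theta)$. For each $\mathbf u\in H\setminus\{\mathbf x\}$ we choose a set $L_{\mathbf u}$ as follows.

- If $\theta_2$ ranks exactly $j\ge1$ actions above $u_2$, let $L_{\mathbf u}$ consist of the $jM$ joint actions in which agent 2 plays one of them.
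- If $\theta_2$ ranks $u_2$ first, let $L_{\mathbf u}=\{\mathbf x\}$.

In both cases $\mathbf u\notin L_{\mathbf u}$ and $D(\theta,L_{\mathbf u})=0$.

Suppose $\rho>\varepsilon$. Give total weight $1$ to the random table $S_\rho\cup\{\mathbf u\}$, and weight $\beta<(\rho-\varepsilon)/(1+\varepsilon)$ to $L_{\mathbf u}$. The action $\mathbf u$ leads by at least $(\rho-\beta)/(1+\beta)>\varepsilon$. Some minimiser $\theta'$ is therefore greedy for $\mathbf u$. By (7) and Proposition 2(b),
$$F_{\theta'}(\rho)-\rho I_{\mathbf u}(\theta')+\beta\,\Phi_{|L_{\mathbf u}|}\ \le\ F_\theta(\rho)-\rho I_{\mathbf u}(\theta).$$
Now use $F_{\theta'}(\rho)\ge F_\theta(\rho)$ and $I_{\mathbf u}(\theta')\le\Phi_K$, and let $\beta$ tend to its upper bound. This gives
$$I_{\mathbf u}(\theta)\le\Phi_K-b(\rho)\,\Phi_{|L_{\mathbf u}|},\qquad b(\rho)=\frac{(1-\varepsilon/\rho)_+}{1+\varepsilon}.$$
The same bound holds for $\rho\le\varepsilon$, where $b(\rho)=0$.

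Define
$$\Psi=\frac1m\Big(1+\sum_{j=1}^{m-1}\Phi_{jM}\Big)\ge1 .$$
Each action of agent 2 occurs in $K/m$ points of $H$. Summing over $H$, and allowing for the possible exception $\mathbf u=\mathbf x$, we obtain
$$F_\theta'(\rho)\le K\Phi_K-b(\rho)(K\Psi-1).$$

The functions $F_\theta$ are uniformly Lipschitz, so $G$ is Lipschitz. Wherever $G$ is differentiable, $G'(\rho)=F_\theta'(\rho)$ for the minimiser $\theta$, because $G\le F_\theta$ with equality at $\rho$. Integrating from $0$ to $1/2$ gives
$$0\le\frac{G(1/2)}{K}\le\frac{\Phi_K}{2}-B\Psi+\frac BK,\qquad B=\frac{\frac12-\varepsilon-\varepsilon\ln\frac1{2\varepsilon}}{1+\varepsilon}.\tag{8}$$

**Step 3: the dimension.** Let $d=\dim\mathcal Q\ge1$. The function $x\ln(e/x)$ is increasing on $(0,1]$. It is below $0.02$ at $x=1/400$ and below $0.08$ at $x=1/70$. Proposition 3 therefore gives
$$G(1/2)\le0.4K\ \Rightarrow\ d\ge K/400,\qquad\quad G(1/2)\le0.3K\ \Rightarrow\ d\ge K/70.\tag{9}$$

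For part 1, take $\varepsilon=1/10$, so that $0.217<B<0.218$. We may assume $M>400$. With $k=1$, inequalities (6) and (8) give
$$\frac{G(1/2)}M\le\frac{11}{18}-0.217+0.001<0.4.$$
Hence $d\ge M/400$.

For part 2, take $\varepsilon=1/50$, so that $0.407<B<0.408$. We may assume $N>400$, and then $M\ge\sqrt N>20$. With $k=1$, inequalities (6) and (8) give
$$\Psi\le\frac{\Phi_M}{2B}+\frac1M<1.33.$$
Now take $k=\lfloor m/2\rfloor$, so that $K\ge N/3$. At least half of the $m$ terms defining $\Psi$ are at least $\Phi_K$, and the others are at least $1$. Thus $\Phi_K\le2\Psi-1$, and (8) gives
$$\frac{G(1/2)}K\le(1-B)\Psi-\frac12+\frac BK\le0.593\cdot1.33-0.5+0.004<0.3.$$
By (9), $d\ge K/70\ge N/400$. ∎

### Proof of Theorem 3

**Sufficiency.** Suppose that $\ell(q,y)\ge\kappa|q-y|$ on $[0,1]^2$. Let $\mathbf x=\hat{\mathbf u}(\theta)$, and let $\mathbf v$ maximise $Q$. If $\mathbf v\ne\mathbf x$, these two entries together cost at least
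$$\kappa\big(q(\mathbf x)-Q(\mathbf x)\big)+\kappa\big(Q(\mathbf v)-q(\mathbf v)\big).$$
By (F1), every factorisation then satisfies
$$D(\theta,Q)\ge\kappa\big(\max Q-Q(\hat{\mathbf u}(\theta))\big).\tag{10}$$

Under (2), $\mathcal Q^{igm}$ attains this bound by raising the entry at $\mathbf x$ to $\max Q$ and fitting all other entries exactly. This proves (3). Objective (1) then equals $\kappa(\mathbb E\max Q_s-J(\pi))$, so the selected policies are exactly the optimal deterministic ones.

**Necessity.** Suppose that a factorisation has zero regret in every blind game. Let $e_{\mathbf v}$ be the indicator table of $\mathbf v$. A *mixture* $p$ is a finitely supported nonnegative weighting of tables. Write
$$D(\theta,p)=\sum_Qp(Q)D(\theta,Q),\qquad \bar p=\sum_Qp(Q)\,Q .$$
Call $p$ *balanced* if $\bar p$ is constant.

Call a closed set $\Omega'\subseteq\Omega$ *calibrated* if, for every mixture $p$ and every maximiser $\mathbf x$ of $\bar p$, some minimiser of $D(\cdot,p)$ over $\Omega'$ is greedy for $\mathbf x$. Taking $p=0$ shows that a calibrated set contains an element greedy for each joint action.

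*Step 1: a minimal calibrated set.* We need three facts.

1. The set $\Omega$ is calibrated. Adding $e_{\mathbf x}$ to $p$ with weight $t>0$ makes $\mathbf x$ the unique optimum, so some minimiser is greedy for $\mathbf x$. A cluster point of these minimisers as $t\to0$ minimises $D(\cdot,p)$.

2. The intersection of a chain of calibrated sets is calibrated. Given $p$ and $\mathbf x$, choose a minimiser greedy for $\mathbf x$ in each member of the chain. A cluster point of this net lies in the intersection and minimises $D(\cdot,p)$ there.

3. Let $\Omega'$ be calibrated and $p_0$ balanced. Then the set $\Omega''$ of minimisers of $D(\cdot,p_0)$ over $\Omega'$ is calibrated. Indeed, given $p$ and $\mathbf x$, choose $\theta_t$ greedy for $\mathbf x$ and minimising $D(\cdot,p_0+tp)$ over $\Omega'$. For $\theta'\in\Omega''$ we have $D(\theta',p_0)\le D(\theta_t,p_0)$, and hence $D(\theta_t,p)\le D(\theta',p)$. A cluster point as $t\to0$ lies in $\Omega''$ and is the required minimiser.

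By facts 1 and 2 and Zorn's lemma, there is a minimal calibrated set $\Omega^*$. By fact 3, $D(\cdot,p_0)$ is constant on $\Omega^*$ for every balanced $p_0$.

*Step 2: differences are linear.* For $\theta,\theta'\in\Omega^*$, put $\Delta(Q)=D(\theta,Q)-D(\theta',Q)$. The mixture with weight $1$ on every $e_{\mathbf v}$ is balanced. So is the mixture with weight $1$ on $Q$ and weight $1-Q(\mathbf v)$ on each $e_{\mathbf v}$. Hence
$$\sum_{\mathbf v}\Delta(e_{\mathbf v})=0,\qquad\Delta(Q)=\sum_{\mathbf v}Q(\mathbf v)\Delta(e_{\mathbf v}).\tag{11}$$

*Step 3: the loss dominates an absolute error.* Let $\kappa$ be the maximum of $D(\theta,e_{\mathbf v})$ over $\theta\in\Omega^*$ and $\mathbf v\in\mathbf U$. It is positive by Proposition 2(b). Take $\theta$ and $\mathbf v$ attaining it, and take $\theta'\in\Omega^*$ greedy for $\mathbf v$. By Proposition 1, $\Delta(e_{\mathbf v})=\kappa$.

Let $0\le y<y'\le1$. Using (11), and fitting the constants $y$ and $y'$ respectively,
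$$\kappa(y'-y)=\Delta\big(y+(y'-y)e_{\mathbf v}\big)\le\ell(y,y'),$$
$$\kappa(y'-y)=-\Delta\big(y'-(y'-y)e_{\mathbf v}\big)\le\ell(y',y).$$
So $\ell(q,y)\ge\kappa|q-y|$ on $[0,1]^2$, and (10) applies.

By (10) and the definition of $\kappa$, every $\theta\in\Omega^*$ has $D(\theta,e_{\mathbf v})=\kappa$ for $\mathbf v\ne\hat{\mathbf u}(\theta)$. For $\mathbf v=\hat{\mathbf u}(\theta)$ the value is $0$. Substituting into (11) gives
$$D(\theta,Q)=E(Q)+\kappa\big(\max Q-Q(\hat{\mathbf u}(\theta))\big)\qquad\text{for all }\theta\in\Omega^*,\tag{12}$$
where $E(Q)\ge0$ does not depend on $\theta$.

*Step 4: overestimates have linear cost.* Let $y<y'$, and let $Q$ equal $y'$ on $\{u_1=1\}$ and $y$ elsewhere. Proposition 1 gives $E(Q)=0$. Take $\theta\in\Omega^*$ whose greedy action has $u_1\ne1$. By (12) and (F1), with $c$ standing for the fitted value at the greedy action,
$$\kappa(y'-y)=D(\theta,Q)\ge\min_{c\in[0,1]}\big\{\ell(c,y)+M\kappa(y'-c)_+\big\}.$$
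Since $M\ge2$ and $\ell(c,y)\ge\kappa(c-y)$, the expression in braces exceeds $\kappa(y'-y)$ whenever $c\ne y'$. The minimum is therefore attained at $c=y'$, and $\ell(y',y)\le\kappa(y'-y)$. Together with Step 3, this proves (2).

*Step 5: the class is complete.* We show that $E(Q)=0$ for every table $Q$. Let $y'=\max Q$. Start from the constant table $y'$, for which $E=0$, and lower its entries to those of $Q$ one at a time. The maximum remains $y'$ throughout.

Suppose that $E(Q')=0$, and that $Q''$ is obtained from $Q'$ by lowering the entry at $\mathbf x$ from $y'$ to $y$. Take $\theta\in\Omega^*$ greedy for $\mathbf x$. By (12), $D(\theta,Q')=0$. Choose actual utilities $\theta^i$ with $D(\theta^i,Q')\to0$ and $D(\theta^i,Q'')\to D(\theta,Q'')$.

By Step 3 there are $q^i\in\mathcal Q_{\theta^i}$ converging to $Q'$. Using them to fit $Q''$ gives, by continuity,
$$D(\theta,Q'')\le\ell(y',y)=\kappa(y'-y).$$
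By (12), $E(Q'')=0$, which completes the induction.

An element of $\Omega^*$ greedy for $\mathbf x$ thus has zero loss on every table maximised at $\mathbf x$. On any finite set of such tables, it is approximated by actual utilities with the same greedy action. Since $\ell(q,y)\ge\kappa|q-y|$, their fits converge uniformly to these tables. Hence the factorisation is complete. ∎

### Proof of Corollary 1

By (3), the summand at time $t$ is $\kappa\gamma^t\big(V^*(s_t)-Q^*(s_t,\mathbf u_t)\big)$, where $\mathbf u_t$ is the joint action of $\pi$. The Bellman equation gives
$$\mathbb E_\pi\,Q^*(s_t,\mathbf u_t)=\mathbb E_\pi\big[r_t+\gamma V^*(s_{t+1})\big].$$
The sum therefore telescopes to $\kappa(\mathbb E\,V^*(s_0)-J(\pi))$. Every deterministic decentralised policy is greedy for some utilities, so minimising (4) is the same as maximising $J$. ∎
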